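# Optimal Power Allocation for Differentially Private Federated Learning via a Max–Min Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** In over-the-air federated learning (FL), receiver noise protects the training data but slows learning. Yang, Zhou, Wu, and Shi studied this trade-off for a system in which a reconfigurable intelligent surface (RIS) assists the uplink and each update occupies several communication blocks. Their main theorem describes the optimal power allocation, and its proof uses a convex reformulation and a case analysis of the Karush–Kuhn–Tucker (KKT) conditions. This paper gives a shorter proof that needs one substitution, the sign of one scalar derivative, and the intermediate value theorem. The proof also yields an explicit max–min formula for the number of privacy-limited blocks, which was previously found by enumeration. This number must be allowed to be fractional when a block is limited by both privacy and power. An exact example shows that the original statement fails without this correction. Short proofs of the accompanying convergence and privacy theorems are included.

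**Index Terms:** Federated learning, differential privacy, over-the-air computation, reconfigurable intelligent surface, power allocation.

## I. Introduction

Federated learning (FL) trains a common model from gradients computed on edge devices [2]. With over-the-air computation, the devices transmit simultaneously and the server receives a noisy sum of their gradients. The noise harms accuracy, but it also provides differential privacy (DP) [3]. Transmit power therefore controls both.

Several works exploit this effect. Koda *et al.* [4] obtained DP by lowering the transmit power instead of adding artificial noise. Liu and Simeone [5] optimized the power across learning rounds, with one communication block per update, and showed through a convex reformulation that artificial noise is unnecessary. The authors in [6] studied static channels and gave a closed-form design for a single-antenna server.

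Yang, Zhou, Wu, and Shi [1] treated updates that span several blocks, in a system assisted by a reconfigurable intelligent surface (RIS). Their convergence and privacy bounds lead to a power allocation problem, whose solution [1, Theorem 3] is their main result. To our knowledge, theirs is the only earlier proof for several blocks. It introduces four families of new variables and five families of multipliers, and then analyzes the KKT system in three regimes. The number of privacy-limited blocks in each round is left to enumeration.

We instead bound the cost of a round by a function of one variable, whose minimizer can be read from the sign of its derivative. The ingredients have precedents. The effective noise variance used in our substitution appears in [5]. Certifying an allocation by minimizing a penalized cost is Everett's argument [7]. The max–min identity is the one that expresses the $h$-index as a Sugeno integral [8]. Everything we need from these ideas is proved below.

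This paper makes three contributions.

- We give a short proof of the power allocation theorem, with one multiplier and no convex reformulation or KKT theory.
- We replace the enumeration by a formula, prove that the required parameters exist, and characterize all optimal solutions.
- We show that [1, Theorem 3(b)] is false on an open interval of privacy budgets if its block counts must be integers. Our statement covers every instance and includes the original wherever that holds.

Section II recalls the model, and Section III derives the optimization problem. Section IV states the main theorem, whose complete proof is Appendix C. Section V gives the example, and Section VI concludes. Theorems are numbered as in [1].

*Notations:* We write $[I]=\{1,\dots,I\}$. Vectors and matrices are boldface, $\|\cdot\|$ is the Euclidean norm, and $(\cdot)^H$ is the conjugate transpose. The real and circularly symmetric complex Gaussian laws are $\mathcal N$ and $\mathcal{CN}$.

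## II. System Model

This section recalls the setting of [1].

### A. Distributed Federated Learning

Each of $K$ devices holds $D$ samples. The local loss $F_k$ is the average of a sample loss $f$ over the data of device $k$. The global loss is $F=\frac1K\sum_kF_k$, with minimum $F^*$.

Training starts from a fixed $\boldsymbol\theta_1\in\mathbb R^d$. In round $t\in[T]$, device $k$ computes $\boldsymbol g_{k,t}=\nabla F_k(\boldsymbol\theta_t)$. The server forms an estimate $\hat{\boldsymbol g}_t$ of $\boldsymbol g_t=\nabla F(\boldsymbol\theta_t)$ and sets $\boldsymbol\theta_{t+1}=\boldsymbol\theta_t-\lambda\hat{\boldsymbol g}_t$.

### B. Channel Model and Over-the-Air Aggregation

Each gradient is split into $I$ blocks $\boldsymbol g_{k,t}(i)$ of length $e=d/I$. The channel of device $k$ in block $i$ is $h_{k,t}(i)\in\mathbb C$. It is an affine function of the RIS matrix $\boldsymbol\Theta_t(i)$, which is diagonal with unit-modulus entries and is chosen separately for each block.

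Given a power scalar $\eta_t(i)>0$, the device transmits
$$\frac{\sqrt{\eta_t(i)}}{h_{k,t}(i)}\big(D\boldsymbol g_{k,t}(i)+\boldsymbol n_{k,t}(i)\big),$$
where $\boldsymbol n_{k,t}(i)\sim\mathcal{CN}(\boldsymbol0,\sigma_{k,t}^2(i)\boldsymbol I_e)$ is artificial noise. The server receives
$$\boldsymbol r_t(i)=\sqrt{\eta_t(i)}\sum_{k=1}^K\big(D\boldsymbol g_{k,t}(i)+\boldsymbol n_{k,t}(i)\big)+\boldsymbol w_t(i),\tag{1}$$
where $\boldsymbol w_t(i)\sim\mathcal{CN}(\boldsymbol0,N_0\boldsymbol I_e)$. All noises are independent. The gradient estimate is $\hat{\boldsymbol g}_t(i)=\operatorname{Re}\{\boldsymbol r_t(i)\}/(KD\sqrt{\eta_t(i)})$. Define the effective noise variance
$$v_t(i)=\sum_{k=1}^K\sigma_{k,t}^2(i)+\frac{N_0}{\eta_t(i)}.\tag{2}$$

### C. Differential Privacy

The server observes $\boldsymbol r=(\boldsymbol r_1,\dots,\boldsymbol r_T)$. The channels and design variables are fixed and do not depend on the data.

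**Definition 1.** Let $\epsilon>0$ and $0<\delta\le1$. The system is $(\epsilon,\delta)$-DP if
$$\mathbb P(\boldsymbol r\in\Lambda)\le\exp(\epsilon)\,\mathbb P'(\boldsymbol r\in\Lambda)+\delta\tag{3}$$
for every measurable $\Lambda$, whenever $\mathbb P$ and $\mathbb P'$ arise from datasets that differ in one sample of one device.

### D. Assumptions

Write $B(\boldsymbol\theta,\boldsymbol\theta')=F(\boldsymbol\theta)-F(\boldsymbol\theta')-\nabla F(\boldsymbol\theta')^{\mathsf T}(\boldsymbol\theta-\boldsymbol\theta')$. All constants below are positive.

**Assumption 1** (Strong convexity). $B(\boldsymbol\theta,\boldsymbol\theta')\ge\frac\mu2\|\boldsymbol\theta-\boldsymbol\theta'\|^2$ for all $\boldsymbol\theta,\boldsymbol\theta'$.

**Assumption 2** (Smoothness). $B(\boldsymbol\theta,\boldsymbol\theta')\le\frac L2\|\boldsymbol\theta-\boldsymbol\theta'\|^2$ for all $\boldsymbol\theta,\boldsymbol\theta'$.

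**Assumption 3** (Gradient bounds). In round $t$, the gradient of $f$ has norm at most $\gamma_t$ for every possible sample, and $\|\boldsymbol g_{k,t}(i)\|\le\zeta_{k,t}(i)$.

## III. Performance Analysis and System Optimization

The two theorems of this section supply the objective and the privacy constraint. The proof of the main theorem does not depend on them.

### A. Convergence Analysis

**Theorem 1.** Under Assumptions 1 and 2, with $\lambda=1/L$,
$$\mathbb E F(\boldsymbol\theta_{T+1})-F^*\le\Big(1-\frac\mu L\Big)^T\big(F(\boldsymbol\theta_1)-F^*\big)+\frac{e}{4L(KD)^2}\sum_{t=1}^T\Big(1-\frac\mu L\Big)^{T-t}\sum_{i=1}^Iv_t(i).\tag{4}$$

*Proof.* See Appendix A, which follows the standard analysis of inexact gradient descent [9].

### B. Privacy-Preserving Mechanism

Let $\kappa>0$ solve $\sqrt\pi\,\kappa\exp(\kappa^2)=1/\delta$, and put $R=(\sqrt{\epsilon+\kappa^2}-\kappa)^2$. This is the budget $\mathcal R_{dp}(\epsilon,\delta)$ of [1], [5].

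**Theorem 2.** Under Assumption 3, the system is $(\epsilon,\delta)$-DP if there are $\xi_t>0$ such that
$$\sum_{t=1}^T\frac{4\gamma_t^2}{\xi_t}\max_i\eta_t(i)\le R,\qquad \xi_t\le\eta_t(i)v_t(i)\quad\forall i,t.\tag{5}$$

*Proof.* See Appendix B.

Each gradient depends on earlier received signals, so the total privacy loss need not be Gaussian, although [1] treats it as such. Appendix B handles this with a standard device from martingale theory: one extra step makes the total conditional variance deterministic. General composition theorems for Gaussian mechanisms are given in [10]–[12].

### C. System Optimization

Assume $\mu<L$, and let $P_0>0$ be the power limit per device and block. Minimizing the bound (4) gives problem $\mathscr P$:
$$\begin{aligned}\underset{\eta,\sigma,\xi,\boldsymbol\Theta}{\text{minimize}}\quad&J=\sum_{t=1}^T\Big(1-\frac\mu L\Big)^{-t}\sum_{i=1}^Iv_t(i)\\ \text{subject to}\quad&\text{(5)},\\ &\eta_t(i)\big(D^2\zeta_{k,t}^2(i)+e\sigma_{k,t}^2(i)\big)\le P_0|h_{k,t}(i)|^2\quad\forall i,k,t.\end{aligned}\tag{6}$$
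Problem $\mathscr P_1$ is (6) with the phase shifts fixed and all $h_{k,t}(i)\ne0$.

## IV. A Max–Min Solution of the Allocation Problem

This section solves $\mathscr P_1$, draws a consequence for the phase shifts, and compares the result with [1].

### A. Co-Design of Artificial Noise and Power Scalar

Put
$$\omega_t=\Big(1-\frac\mu L\Big)^{-t},\qquad a_t=\frac{4\gamma_t^2}{N_0},\qquad p_t(i)=P_0\min_k\frac{|h_{k,t}(i)|^2}{D^2\zeta_{k,t}^2(i)}.\tag{7}$$
We call $p_t(i)$ the *cap* of block $i$. The order of the blocks plays no role in $\mathscr P_1$, so we number them with $p_t(1)\ge\dots\ge p_t(I)$. Transmitting at every cap without artificial noise uses the budget $R_0=\sum_ta_tp_t(1)$.

For $\beta>0$, define
$$c_t=\frac{N_0\sqrt{\omega_t}}{2\gamma_t\sqrt\beta},\qquad x_t=\max_{j\in[I]}\min\big\{c_t\sqrt j,\ p_t(j)\big\},\qquad\tau_t=\frac{x_t^2}{c_t^2}.\tag{8}$$
Let $n_t(m)$ count the blocks with $p_t(i)\ge m$, and let $n_t^+(m)$ count those with $p_t(i)>m$.

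**Theorem 3.** Problem $\mathscr P_1$ has an optimal solution with
$$\xi_t=N_0,\qquad\sigma_{k,t}(i)=0,\qquad\eta_t(i)=\eta_t^*(i),$$
where $\eta^*$ is as follows.

**(a) Privacy field.** Let $\beta$ solve
$$\sum_{t=1}^T\frac{2\sqrt I\,\gamma_t}{\sqrt\beta}\Big(1-\frac\mu L\Big)^{-t/2}=R.\tag{9}$$
If $c_t\sqrt I\le\min_ip_t(i)$ for all $t$, then $\eta_t^*(i)=c_t\sqrt I$. This is exactly the subcase of (b) in which $\tau_t=I$ for all $t$.

**(b) Privacy-power field.** If $R\le R_0$, then some $\beta>0$ satisfies
$$\sum_{t=1}^Ta_tx_t=R.\tag{10}$$
For every such $\beta$,
$$\eta_t^*(i)=\min\Big\{\frac{N_0\sqrt{\tau_t}}{2\gamma_t\sqrt\beta}\Big(1-\frac\mu L\Big)^{-t/2},\ p_t(i)\Big\},\tag{11}$$
and the privacy budget is used in full. The number $\tau_t$ counts the privacy-limited blocks in the following sense: for any $\beta>0$, it is the unique positive solution $\tau$ of
$$n_t^+(c_t\sqrt\tau)\le\tau\le n_t(c_t\sqrt\tau).\tag{12}$$

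**(c) Power field.** If $R>R_0$, then $\eta_t^*(i)=p_t(i)$.

In all cases, a feasible point is optimal if and only if $v_t(i)=N_0/\eta_t^*(i)$ for all $i,t$. Hence $\eta^*$ is the only optimal power allocation without artificial noise. In case (c), every optimal point has $\eta=\eta^*$ and $\sigma=0$.

*Proof.* See Appendix C.

The left side of (10) is continuous and nonincreasing in $\beta$. After sorting the caps, one can therefore find $\beta$ by bisection, at a cost of $O(TI)$ operations per step.

### B. Design of Phase-Shift Matrix

**Corollary 1.** Suppose $\mathscr P$ is feasible. Choose each $\boldsymbol\Theta_t(i)$ to maximize its own cap $p_t(i)$, and then apply Theorem 3. The result is globally optimal for $\mathscr P$.

*Proof.* The maximizers exist by compactness. For any other feasible phase shifts, Theorem 3 gives an optimal point with $\sigma=0$, whose power constraints read $\eta_t(i)\le p_t(i)$. This point stays feasible, with the same cost, when the caps increase. ∎

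Maximizing a single cap remains a nonconvex problem, which we do not address.

### C. Discussion on the Original Statement

In [1], $\tau_t$ is the integer number of privacy-limited blocks, and $\beta$ and $\tau_t$ are chosen so that (11) exhausts the budget. Such an integer satisfies (12), however ties are counted. By the uniqueness in (12), it equals the value in (8). Thus every allocation that fits the description in [1] is optimal.

Conversely, if $x_t$ equals no cap, the two counts in (12) agree and $\tau_t$ is that integer. The inequality in (a) is then strict, as in [1]. If $x_t$ equals a cap, the tied block is limited by both privacy and power, and it may have to be counted fractionally. Section V shows that this cannot be avoided.

As noted in [1], [5], the optimizer need not be unique. In case (a) with strict inequalities, for example, one may multiply every $\eta_t(i)$ and $\xi_t$ by a factor slightly above 1 and add enough artificial noise to keep $v_t(i)$ unchanged.

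## V. An Exact Numerical Example

This section shows that integer block counts do not always suffice. Take $T=I=2$, $K=D=P_0=N_0=1$, $\zeta_{1,t}(i)=1$, $\mu/L=3/4$, and $(\gamma_1,\gamma_2)=(1,2)$. Let the squared channel gains, which equal the caps, be $(5,5)$ in round 1 and $(5,3)$ in round 2. Then
$$(a_1,a_2)=(4,16),\qquad c_1=c_2=\beta^{-1/2},\qquad R_0=100.$$

Fix $s\in(3,3\sqrt2)$ and let $R=4s+48<R_0$. This budget is realized by $\epsilon=R+2\kappa\sqrt R$. With $\beta=2/s^2$, formula (8) gives $x_1=s$ and $x_2=3$, so (10) holds. The only optimal allocation without artificial noise is therefore
$$\eta_1^*=(s,s),\qquad\eta_2^*=(3,3).$$

The first block of each round lies strictly below its cap. Any representation of this allocation in the form (11), with any $\beta$, must therefore have
$$\tau_1/\tau_2=s^2/9\in(1,2).$$
No integers $\tau_1,\tau_2\in\{1,2\}$ have such a ratio. The integer version thus fails for every $R\in(60,\,48+12\sqrt2)$. At $R=64$, the correct parameters are $\beta=1/8$ and $(\tau_1,\tau_2)=(2,9/8)$.

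## VI. Conclusions

The power allocation theorem of [1] follows from minimizing one scalar function per learning round. The minimizer has an explicit max–min form, which removes both the KKT case analysis and the enumeration of block counts. The same formula covers the instances in which a block is limited by privacy and power at once and no integer count exists.

## Appendix A: Proof of Theorem 1

Let $\boldsymbol z_t=\hat{\boldsymbol g}_t-\boldsymbol g_t$. By (1) and (2),
$$\mathbb E\|\boldsymbol z_t\|^2=\frac{e}{2(KD)^2}\sum_iv_t(i).$$
Apply Assumption 2 to the step $-(\boldsymbol g_t+\boldsymbol z_t)/L$. The cross terms cancel, leaving
$$F(\boldsymbol\theta_{t+1})\le F(\boldsymbol\theta_t)+\frac{\|\boldsymbol z_t\|^2-\|\boldsymbol g_t\|^2}{2L}.$$
Assumption 1 gives $F(\boldsymbol\theta)\ge F(\boldsymbol\theta_t)-\|\boldsymbol g_t\|^2/(2\mu)$ for all $\boldsymbol\theta$, so $\|\boldsymbol g_t\|^2\ge2\mu(F(\boldsymbol\theta_t)-F^*)$. Hence
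$$F(\boldsymbol\theta_{t+1})-F^*\le\Big(1-\frac\mu L\Big)\big(F(\boldsymbol\theta_t)-F^*\big)+\frac{\|\boldsymbol z_t\|^2}{2L}.$$
Taking expectations and iterating gives (4). ∎

## Appendix B: Proof of Theorem 2

Fix two neighboring datasets. The past signals determine $\boldsymbol\theta_t$. Given the past, $\boldsymbol r_t$ is complex Gaussian under both $\mathbb P$ and $\mathbb P'$, with the same diagonal covariance $\boldsymbol\Sigma_t$, whose entries are $\eta_t(i)v_t(i)\ge\xi_t$.

Let $\boldsymbol u_t$ be the conditional mean under $\mathbb P$ minus that under $\mathbb P'$. Assumption 3 gives $\|\boldsymbol u_t\|^2\le4\gamma_t^2\max_i\eta_t(i)$. By (5), the numbers $\rho_t=\boldsymbol u_t^H\boldsymbol\Sigma_t^{-1}\boldsymbol u_t$ therefore sum to at most $R$.

Put $\rho_{T+1}=R-\sum_{t\le T}\rho_t$. Append a fictitious observation whose conditional law is $\mathcal{CN}(\sqrt{\rho_{T+1}},1)$ under $\mathbb P$ and $\mathcal{CN}(0,1)$ under $\mathbb P'$. Thus $\boldsymbol u_{T+1}=\sqrt{\rho_{T+1}}$ and $\boldsymbol\Sigma_{T+1}=1$.

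For $t\le T+1$, let $\boldsymbol q_t$ be observation $t$ minus its conditional mean under $\mathbb P$. The conditional log-likelihood ratio is
$$\ell_t=\rho_t+2\operatorname{Re}\{\boldsymbol u_t^H\boldsymbol\Sigma_t^{-1}\boldsymbol q_t\},$$
which has conditional law $\mathcal N(\rho_t,2\rho_t)$ under $\mathbb P$. Successive conditioning gives, for every real $s$,
$$\mathbb E\exp\Big(\sum_{t=1}^{T+1}\big(s\ell_t-(s+s^2)\rho_t\big)\Big)=1.$$
Since $\sum_{t\le T+1}\rho_t=R$, the total log-likelihood ratio $\mathcal L=\sum_t\ell_t$ has law $\mathcal N(R,2R)$.

Now $\epsilon=R+2\kappa\sqrt R$. A standard Gaussian $Z$ satisfies $\Pr(Z>z)\le\exp(-z^2/2)/(z\sqrt{2\pi})$ for $z>0$, so
$$\mathbb P(\mathcal L>\epsilon)=\Pr(Z>\sqrt2\kappa)\le\frac{\exp(-\kappa^2)}{2\sqrt\pi\kappa}=\frac\delta2.$$
On $\{\mathcal L\le\epsilon\}$, the likelihood ratio is at most $\exp(\epsilon)$. This proves (3), even with $\delta/2$ in place of $\delta$. ∎

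## Appendix C: Proof of Theorem 3

***A lower bound.*** For any feasible point, put $y_t(i)=N_0/v_t(i)$ and $m_t=\max_iy_t(i)$. By (2) and the power constraint, $y_t(i)\le\eta_t(i)\le p_t(i)$. By (5), $y_t(i)/N_0\le\eta_t(i)/\xi_t$. Therefore
$$J=\sum_{t,i}\frac{N_0\omega_t}{y_t(i)},\qquad y_t(i)\le\min\{m_t,p_t(i)\},\qquad\sum_ta_tm_t\le R.\tag{13}$$

If $R>R_0$, the point in (c) is feasible and has $y=p$, so it is optimal. Every optimal point then has $y=p$, which forces $\eta=p$ and $\sigma=0$. This settles (c).

Now let $R\le R_0$. For any $\beta>0$ we have $\beta a_t=N_0\omega_t/c_t^2$, so (13) gives
$$J+\beta R\ge\sum_tN_0\omega_t\,\varphi_t(m_t),\qquad\varphi_t(m)=\frac m{c_t^2}+\sum_i\frac1{\min\{m,p_t(i)\}}.\tag{14}$$

***The scalar minimum.*** The function $\varphi_t$ is continuous on $(0,\infty)$. Away from the caps,
$$\varphi_t'(m)=\frac1{c_t^2}-\frac{n_t(m)}{m^2}.$$
Since $n_t(m)\ge j$ exactly when $p_t(j)\ge m$, every $m>0$ satisfies
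$$m\le c_t\sqrt{n_t(m)}\iff m\le\min\{c_t\sqrt j,\,p_t(j)\}\text{ for some }j\in[I]\iff m\le x_t.\tag{15}$$
So $\varphi_t'\le0$ to the left of $x_t$ and $\varphi_t'>0$ to the right. The derivative can vanish only at the finitely many points $c_t\sqrt j$. Hence $x_t$ is the unique minimizer of $\varphi_t$.

***Attainment.*** By (8), $\sum_ta_tx_t$ is continuous in $\beta$, equals $R_0$ for small $\beta$, and tends to 0 as $\beta\to\infty$. So (10) has a solution. Fix one, and take $\xi_t=N_0$, $\sigma=0$, and $\eta_t^*(i)=\min\{x_t,p_t(i)\}$, which is (11).

Since $x_t\le p_t(1)$, this point has $m_t=\max_i\eta_t^*(i)=x_t$. By (10), it is feasible, exhausts the budget, and gives equality in (14). As $x_t$ minimizes $\varphi_t$, the point is optimal. Any other optimal point must have $m_t=x_t$ and equality in (14), so $y_t(i)=\eta_t^*(i)$. Conversely, $y=\eta^*$ gives the optimal cost by (13).

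***The block count.*** Taking $m=x_t$ in (15) gives $\tau_t\le n_t(x_t)$, and letting $m\downarrow x_t$ gives $\tau_t\ge n_t^+(x_t)$. Thus $\tau_t$ solves (12). If $\tau>0$ is any solution and $z=c_t\sqrt\tau$, then $z\le x_t$ by (15). Strict inequality is impossible, because it would give
$$x_t\le c_t\sqrt{n_t(x_t)}\le c_t\sqrt{n_t^+(z)}\le z.$$
Hence $\tau=\tau_t$, which completes (b).

Finally, (8) shows that $\tau_t=I$ exactly when $c_t\sqrt I\le p_t(I)$. When this holds for all $t$, equation (10) becomes (9), and either one implies $R\le R_0$. This proves (a). ∎
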